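# Fixed-order sweeps versus adaptive block selection for separable linearly constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating direction methods and their prediction-correction variants use the constraint matrix by sweeping through it in a fixed order. We show that this access pattern alone costs a polynomial factor, whatever the penalty, proximal terms and correction step. Consider feasibility problems with $n$ scalar blocks in $[0,1]$ and data in $\{0,\pm1\}$, and ask for a constant componentwise backward error $\varepsilon<1$ plus an absolute error $n^{-2}$. For every fixed $\gamma\in(0,1]$, a randomized method that keeps at most $n^{2-\gamma}$ bits and sweeps the columns or rows, forward or backward, needs $n^{\Omega(1)}$ sweeps in the worst case. No oracle, span or complexity assumption is made. In contrast, for fixed $\varepsilon>0$, a deterministic method with nearly linear memory that selects rows and columns adaptively reads each of them only $O(\log^2 n)$ times. We also prove that the problem is P-hard under reductions of quasi-polynomial size. Thus the polylogarithmic-time parallel algorithms for packing and covering programs do not extend to data of both signs, unless every problem in P is solvable in polylogarithmic space.

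**Keywords:** alternating direction method, separable structure, componentwise backward error, lower complexity bound, adaptive block selection

## 1 Introduction

We consider the convex program with $m$ linearly coupled blocks

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

and write $A=(A_1,\dots,A_m)\in\Re^{l\times n}$. An alternating direction scheme visits the blocks in the order $1,\dots,m$, minimizes the augmented Lagrangian or a model of it in each block, and then moves the multiplier. For $m\ge3$ this recursion may diverge [4]. The proximal alternating direction-based contraction (PADBC) methods of He, Peng and Wang [8] obtain convergence by treating the outcome of the sweep as a trial point and correcting it. Gaussian back substitution [9] is another such correction.

The PADBC methods leave much freedom: a penalty matrix $H$, a metric $G$, two search directions, and proximal coefficients $r_i$ restricted only by the data of their own blocks. One may hope that a good rule for these choices, or a better correction, makes the number of iterations nearly independent of the size and scaling of the problem. This paper asks what the best conceivable rule and correction can achieve.

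It will suffice to study the simplest case of (1.1), with scalar blocks, $\theta_i=0$ and $\mathcal X_i=[0,1]$. We call $x\ge0$ an *$(\varepsilon,\delta)$-solution* if

$$|Ax-b|\le\varepsilon\,(|A|x+|b|)+\delta\mathbf 1,\tag{1.2}$$

where absolute values are taken entrywise. For $\delta=0$ this says that $x$ solves a system whose entries differ from the given ones by relative amounts of at most $\varepsilon$ [17]. That condition does not depend on the units of the variables or constraints. The term $\delta$ is a small floor, on which the work should depend only logarithmically.

Two known results support the hope above.

- For unconstrained linear systems, a constant *normwise* backward error is attainable with logarithmically many matrix-vector products, whatever the conditioning [5].
- For nonnegative data, and more generally for mixed packing and covering programs, a constant relative error in every row is attainable with polylogarithmically many parallel iterations [24]. This line of work began with Luby and Nisan [14]; see [25] and [6] for later developments.

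We show that componentwise accuracy behaves differently when both signs are present. Fix $\varepsilon\in(0,1)$, let $\delta=n^{-2}$ and $l\le n$, and let the data lie in $\{0,\pm1\}$.

- Every method that sweeps in the given order or its reverse, and keeps at most $n^{2-\gamma}$ bits, needs $n^{c}$ sweeps in the worst case, where $c=c(\varepsilon,\gamma)>0$ (Theorem 3.2). Its computations are otherwise unrestricted.
- No deterministic algorithm solves the problem in polylogarithmic space, and hence none solves it in NC, unless every problem in P has a polylogarithmic-space algorithm (Theorem 4.2).
- A method that chooses the next row or column adaptively needs only $O(\log^2n)$ readings of each, and $O(n\log n)$ bits (Theorem 5.2).

The first two statements are the main results. The third shows that the problem itself is easy, so the loss is due to the order of access.

Earlier lower bounds for (1.1), such as that of Ouyang and Xu [18], concern normwise accuracy in an oracle model. Polynomial gaps between update orders are known for particular coordinate methods [21], and between deterministic and randomized oracle methods for finite sums [22]. The closest unconditional result is due to Assadi, Chen and Khanna [1], who prove polynomial pass lower bounds for streaming problems, including minimum $s$-$t$ cut with exponentially large weights. Hardness of approximating linear programs in small space is proved by Serna [20] and, through no-signaling proofs and quasi-polynomial reductions, by Kalai, Raz and Regev [11]. These results do not allow a constant relative error in every constraint.

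That allowance is the main difficulty. A chain of $T$ constraints can amplify an error by a factor exponential in $T$, so the direct encoding of a computation loses its meaning after $O(\log n)$ steps. We follow a short fingerprint of the computation instead. Its transitions are tied together by a tree of depth $\log_2T$, which amplifies errors only polynomially.

Section 2 fixes the model and develops this idea as a general framework. Sections 3 and 4 verify the conditions of the framework for two systems, giving the two hardness theorems. Section 5 presents the adaptive method, and Section 6 concludes.

## 2 Preliminaries

In Sections 2–4 we fix $\varepsilon\in[0,1)$ and put

$$\Gamma=\frac{1+\varepsilon}{1-\varepsilon},\qquad \kappa=1+2\log_2\Gamma .$$

### 2.1 Sweeping methods

The lower bounds already hold for a decision problem.

**Problem FEAS$(\varepsilon)$.** Given $A\in\{0,\pm1\}^{l\times n}$ and $b\in\{0,\pm1\}^l$ with $l\le n$, distinguish between the following cases.

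- *Yes:* $Ax=b$ has a solution in $\{0,1\}^n$.
- *No:* there is no $(\varepsilon,n^{-2})$-solution.

**Definition 2.1.** A *sweep* reads all columns of $A$, or all rows of $(A,b)$, one at a time, in increasing or decreasing order of the index. A *sweeping method with memory $S$* has a state of $S$ bits. After each reading it replaces the state by an arbitrary function of the state, the item read, its position in the computation, and random bits. After each sweep, the state determines the type of the next sweep or the final answer.

A product with $A$, $A^T$, $|A|$ or $|A|^T$ takes one sweep. So does a Gauss–Seidel pass over scalar blocks, or a back substitution. Hence the PADBC methods with scalar blocks and diagonal $H$ and $G$, run with numbers of polylogarithmic length, are sweeping methods with nearly linear memory. Memory $n^{3/2}$ also accommodates parameter updates, restarts and extrapolations that use the full history of $n^{1/3}$ iterations.

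### 2.2 Pointer chasing

Let $\mathcal Q$ be the set of bit strings of a given length, let $Q=|\mathcal Q|$, and fix $\xi_0\in\mathcal Q$. Alice holds $f_A:\mathcal Q\to\mathcal Q$ and Bob holds $f_B:\mathcal Q\to\mathcal Q$. Put $\xi_s=f_A(\xi_{s-1})$ for odd $s$ and $\xi_s=f_B(\xi_{s-1})$ for even $s$. We use the following theorem of Nisan and Wigderson [16]; a stronger version is in [23].

**Lemma 2.2.** *There is a constant $c_0>0$ with the following property. Every public-coin protocol with at most $T-1$ messages that computes the parity of $\xi_T$, with error probability at most $1/3$ on every input, exchanges at least $c_0Q/T^2-T\log_2Q$ bits in the worst case.*

### 2.3 Comparison systems

A *comparison* is an inequality $P_j(x)\le C_j(x)$. Each side is either a possibly empty sum of distinct variables or the constant $1$, and no variable occurs on both sides. A *Boolean solution* of a system of comparisons is a $0/1$ vector satisfying all of them with every right side at most $1$. A *$\rho$-relaxed solution* is a vector $x\ge0$ such that

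$$\sum_{j\in J}P_j(x)\le\Gamma\Big(\sum_{j\in J}C_j(x)+\rho\Big)\quad\text{for every set $J$ of comparisons.}\tag{2.1}$$

Adding a slack variable to each left side gives the *equality form* $Ax=b$. It has data in $\{0,\pm1\}$ and $l\le n$.

**Lemma 2.3.** *A Boolean solution extends to a $0/1$ solution of the equality form. An $(\varepsilon,n^{-2})$-solution of the equality form restricts to a $(1/n)$-relaxed solution.*

**Proof.** For a Boolean solution, every slack $C_j-P_j$ is $0$ or $1$. If $t_j\ge0$ is the slack in an $(\varepsilon,n^{-2})$-solution, then (1.2) gives

$$(1-\varepsilon)(P_j+t_j)\le(1+\varepsilon)C_j+n^{-2}.$$

Thus $P_j\le\Gamma(C_j+n^{-2})$. Sum over $J$ and use $|J|\le n$. □

### 2.4 A general framework for hard instances

Let $T=2^h$ with $h\ge1$. Let $\mathcal K$ be a finite set of *keys*, and let $\mathcal G$ be a finite alphabet containing symbols $g_{\rm in}$ and $g_{\rm acc}$. Suppose that each key $r$ has a *true sequence* $g_0^r,\dots,g_T^r\in\mathcal G$, where $g_0^r=g_{\rm in}$ and $g^r_T=g_T$ does not depend on $r$.

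The *dyadic intervals* are $[0,T]$, its two halves, their halves, and so on down to length one. For each key $r$ and dyadic interval $I=[s,t]$, introduce variables $p_I^r(g,g')$ for $g,g'\in\mathcal G$. Define the error measure

$$e_I^r=\sum_{g'\ne g_t^r}p_I^r(g_s^r,g').$$

It is the mass that starts at the true symbol and ends at a false one.

**The general framework.** We look for a comparison system $\mathcal S$, in the variables $p^r_{[s-1,s]}$ and auxiliary variables, and numbers $\pi,\rho>0$ with these properties.

1. $\mathcal S$ has a Boolean solution in which each $p^r_{[s-1,s]}$ is the indicator of $(g^r_{s-1},g^r_s)$.
2. Every $\rho$-relaxed solution of $\mathcal S$ satisfies
$$\frac1{|\mathcal K|}\sum_{r\in\mathcal K}e^r_{[s-1,s]}\le\pi,\qquad s=1,\dots,T.\tag{2.2a}$$
3. The parameters satisfy
$$\Gamma\,T^\kappa(\pi+3\rho)<1.\tag{2.2b}$$

The *completion* of $\mathcal S$ is built by the doubling recursion of Savitch [19]. For each key $r$ and dyadic interval $I$ with left and right halves $I_-$ and $I_+$, add variables $v^r_I(g,f,g')$ and the comparisons

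$$p_I^r(g,g')\le\sum_f v_I^r(g,f,g'),\tag{2.3a}$$

$$\sum_{g'}v_I^r(g,f,g')\le p^r_{I_-}(g,f),\qquad \sum_{g}v_I^r(g,f,g')\le p^r_{I_+}(f,g'),\tag{2.3b}$$

for all values of the free symbols. Finally add

$$1\le p^r_{[0,T]}(g_{\rm in},g_{\rm acc}),\qquad r\in\mathcal K.\tag{2.4}$$

These comparisons can be written down without knowing the true sequences.

**Lemma 2.4.** *Assume the conditions of the framework. If $g_T=g_{\rm acc}$, the completion has a Boolean solution. Otherwise it has no $\rho$-relaxed solution.*

**Proof.** In the first case, extend the Boolean solution of $\mathcal S$. Take $p_I^r$ to be the indicator of the true symbols at the endpoints of $I$, and $v_I^r$ the indicator of those at its endpoints and midpoint.

Now consider a $\rho$-relaxed solution. Fix $r$ and omit it from the notation. Let $I=[s,t]$ have midpoint $k$. Applying (2.1) to (2.3a) with $g=g_s$ and $g'\ne g_t$ gives

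$$e_I\le\Gamma\Big(\sum_f\sum_{g'\ne g_t}v_I(g_s,f,g')+\rho\Big).$$

By the first family in (2.3b), the terms with $f\ne g_k$ sum to at most $\Gamma(e_{I_-}+\rho)$. By the second family, the terms with $f=g_k$ sum to at most $\Gamma(e_{I_+}+\rho)$. Hence $e_I\le\Gamma^2(e_{I_-}+e_{I_+}+3\rho)$, and so

$$e_I+3\rho\le\Gamma^2\big((e_{I_-}+3\rho)+(e_{I_+}+3\rho)\big).$$

Iterate over the $h$ levels and average over the keys. Since $\Gamma^{2h}T=T^\kappa$, conditions (2.2) yield

$$\frac1{|\mathcal K|}\sum_r\big(e^r_{[0,T]}+3\rho\big)\le T^\kappa(\pi+3\rho)<\frac1\Gamma.\tag{2.5}$$

If $g_T\ne g_{\rm acc}$, the right side of (2.4) is one of the terms of $e^r_{[0,T]}$. Then (2.1) gives $e^r_{[0,T]}+\rho\ge1/\Gamma$ for every $r$, contradicting (2.5). □

## 3 The lower bound for sweeping methods

We encode pointer chasing by a system with far fewer variables than pointers. The functions $f_A,f_B$ will be stored in the positions of its nonzero entries.

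Let $d\ge3$, let $q$ be a power of two, and let $\mathbb F$ be the field with $q$ elements. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $d$. Identify $\mathcal Q$ with $\mathcal P^2$, so that $Q=q^{2d}$, in such a way that $\xi_0=(0,0)$.

For $s<T$, let $\phi_s$ be $f_A$ or $f_B$ according as $s$ is odd or even. Let $\phi_T(\xi)$ be the pair of constant polynomials $(1,1)$ if $f_B(\xi)$ has odd parity, and $(0,0)$ otherwise. Define

$$(\sigma_0,\sigma_0')=(0,0),\qquad(\sigma_s,\sigma'_s)=\phi_s(\sigma_{s-1},\sigma'_{s-1}).$$

We use the usual fingerprint of a polynomial, its value at a point:

$$\mathcal K=\mathbb F,\quad \mathcal G=\mathbb F^2,\quad g_s^r=(\sigma_s(r),\sigma_s'(r)),\quad g_{\rm in}=(0,0),\quad g_{\rm acc}=(1,1).$$

Thus $g_T=g_{\rm acc}$ exactly when $\xi_T$ has odd parity.

**The pointer system.** For each $s=1,\dots,T$, introduce variables $u_s(\sigma)$, $u_s'(\sigma')$ and $z_s^r(\sigma,a',g)$. Here and below, $\sigma,\sigma'\in\mathcal P$, $r,a,a'\in\mathbb F$ and $g\in\mathbb F^2$. The comparisons are

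$$p^r_{[s-1,s]}((a,a'),g)\le\sum_{\sigma:\ \sigma(r)=a}z_s^r(\sigma,a',g),\tag{3.1a}$$

$$\sum_{a',g}z_s^r(\sigma,a',g)\le u_s(\sigma),\tag{3.1b}$$

$$z_s^r(\sigma,a',g)\le\sum_{\substack{\sigma':\ \sigma'(r)=a'\\ \phi_s(\sigma,\sigma')(r)=g}}u_s'(\sigma'),\tag{3.1c}$$

$$\sum_\sigma u_s(\sigma)\le1,\qquad\sum_{\sigma'}u'_s(\sigma')\le1.\tag{3.1d}$$

A pair of polynomials is evaluated componentwise. The essential feature is that $u_s$ and $u_s'$ are shared by all keys.

**Requirement on $q$ in (3.1).** We take the least power of two such that

$$q>5d\,\Gamma^4T^\kappa.\tag{3.2}$$

**Lemma 3.1.** *Under (3.2), the pointer system satisfies the conditions of the framework with $\rho=1/q$. The equality form of its completion has at most $q^{d+5}$ columns.*

**Proof.** Take $u_s$, $u'_s$ and $z^r_s$ to be the indicators of $\sigma_{s-1}$, of $\sigma_{s-1}'$ and of $(\sigma_{s-1},\sigma'_{s-1}(r),g_s^r)$, respectively. This verifies the first condition.

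Consider a $\rho$-relaxed solution and fix $s$. Define the collision masses

$$U_r=\sum_{\substack{\sigma\ne\sigma_{s-1}\\ \sigma(r)=\sigma_{s-1}(r)}}u_s(\sigma),\qquad U'_r=\sum_{\substack{\sigma'\ne\sigma'_{s-1}\\ \sigma'(r)=\sigma'_{s-1}(r)}}u'_s(\sigma').$$

From (3.1a),

$$e^r_{[s-1,s]}\le\Gamma\Big(\sum_{\sigma:\ \sigma(r)=\sigma_{s-1}(r)}\ \sum_{g\ne g_s^r}z_s^r(\sigma,\sigma'_{s-1}(r),g)+\rho\Big).$$

By (3.1b), the terms with $\sigma\ne\sigma_{s-1}$ sum to at most $\Gamma(U_r+\rho)$.

For the terms with $\sigma=\sigma_{s-1}$, use (3.1c). Each $\sigma'$ with $\sigma'(r)=\sigma'_{s-1}(r)$ appears on its right side for exactly one $g$. For $\sigma'=\sigma'_{s-1}$ that value is $g_s^r$, which is excluded. These terms therefore sum to at most $\Gamma(U'_r+\rho)$, and

$$e^r_{[s-1,s]}\le\Gamma^2(U_r+U'_r+3\rho).$$

Distinct members of $\mathcal P$ agree at no more than $d-1$ points. By (3.1d), each of $u_s,u'_s$ has total mass at most $\Gamma(1+\rho)\le2\Gamma$. Hence the averages of $U_r$ and $U'_r$ over $r$ are each at most $2\Gamma(d-1)/q$. This proves (2.2a) with $\pi=(4d-1)\Gamma^3/q$. Since $\pi+3\rho\le5d\Gamma^3/q$, condition (2.2b) follows from (3.2).

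The variables of types $(u,u')$, $z$, $p$ and $v$ number at most

$$2Tq^d+Tq^{d+4}+2Tq^5+Tq^7\le6Tq^{d+4}.$$

The comparisons (3.1), (2.3) and (2.4) number at most

$$Tq^5+Tq^{d+1}+Tq^{d+4}+2T+3Tq^5+q\le9Tq^{d+4}.$$

With the slacks there are at most $15Tq^{d+4}$ columns, and $15T<q$ by (3.2). □

**Theorem 3.2.** *Fix $\varepsilon\in[0,1)$ and $\gamma\in(0,1]$. For all sufficiently large $n$, every sweeping method with memory at most $n^{2-\gamma}$ that solves FEAS$(\varepsilon)$, with error probability at most $1/3$ on each instance, makes more than*

$$n^{\gamma/(16\kappa)}$$

*sweeps in the worst case.*

**Proof.** Choose $d$ so that $d+5=\lceil14/\gamma\rceil\le15/\gamma$. Take the largest $T=2^h$ for which the number $q$ in (3.2) satisfies $q^{d+5}\le n$. With constants depending only on $\varepsilon$ and $\gamma$,

$$q=\Theta(n^{1/(d+5)}),\qquad T=\Theta(q^{1/\kappa}),\qquad T\le q.$$

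Form the equality form of the completed pointer system and pad it with zero columns to $n$ columns. Since $1/n\le1/q$, Lemmas 2.3, 2.4 and 3.1 show that it is a Yes instance if $\xi_T$ has odd parity, and a No instance otherwise.

The functions $f_A,f_B$ enter only through (3.1c). For each $s$, the rows (3.1c) and the columns $u'_s(\sigma')$ depend on $\phi_s$ alone. All other rows and columns are independent of both functions. Order the columns so that the $u'_s$ with even $s$ come last. Order the rows so that the rows (3.1c) with even $s$ come last. In both orders, Alice then knows an initial segment and Bob knows the rest.

The players can now simulate the method with public coins. Each sweep requires at most two transfers of the state: one to the player who starts it, and one at the boundary between the segments. A message consists of the state and the number and type of the sweep, so it has at most $2n^{2-\gamma}$ bits. Including the answer, $R$ sweeps require at most $2R+1$ messages.

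Suppose that $2R+1\le T-1$. Lemma 2.2 gives

$$2Tn^{2-\gamma}\ge c_0q^{2d}/T^2-2dT\log_2q.$$

It follows that

$$n^{2-\gamma}=\Omega(q^{2d-3})=\Omega\big(n^{2-13/(d+5)}\big).$$

This is false for large $n$, because $13/(d+5)<\gamma$. Therefore $R\ge(T-1)/2=\Omega(n^{\gamma/(15\kappa)})$, which proves the theorem. □

The theorem also applies to methods that are only required to *find* an $(\varepsilon,n^{-2})$-solution of feasible problems and hold it in memory. Stop such a method at its sweep bound and test (1.2) with one more sweep. This solves FEAS$(\varepsilon)$.

The proof charges only for information passing between the two segments. It therefore also gives a lower bound on the number of messages needed to solve FEAS$(\varepsilon)$ with $m=2$ large blocks. Each block may have unlimited private memory and solve arbitrary subproblems exactly, provided that each message has at most $n^{2-\gamma}$ bits.

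For $\varepsilon=0$ we have $\kappa=1$, and we obtain a statement about the ordinary residual.

**Corollary 3.3.** *Fix $\gamma\in(0,1]$. Suppose that a sweeping method with memory $n^{2-\gamma}$ finds and stores, with probability at least $2/3$, a point $x\in[0,1]^n$ with $\|Ax-b\|_\infty\le n^{-2}$ for every feasible problem with data in $\{0,\pm1\}$ and $l\le n$. For large $n$, it makes at least $n^{\gamma/16}-1$ sweeps in the worst case.*

## 4 The lower bound for parallel methods

A parallel method need not sweep; it may factorize matrices or take Newton steps. To cover such methods we apply the framework to an arbitrary computation.

A *NAND program* of length $T=2^h$ sets $V_0=0$ and

$$V_s=1-V_{i_s}V_{j_s},\qquad 0\le i_s,j_s<s,\quad s=1,\dots,T.$$

Deciding whether $V_T=1$ is a form of the circuit value problem, which is P-complete under logarithmic-space reductions [13].

We fingerprint the memory of the program with a hash tree [15], as in memory checking and delegation of computation [2, 10]. No cryptographic assumption is needed here. Its role is played by variables that are shared between keys.

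Let $\mathbb F$ be a prime field with $q$ elements, and let $\mathcal K=\mathbb F^h$. After step $s<T$, label the $T$ leaves of a complete binary tree by $V_0,\dots,V_s,0,\dots,0$. Under the key $r=(r_1,\dots,r_h)$, a node at height $k$ whose children have labels $\alpha=(\alpha_0,\alpha_1)$ receives the label

$$\langle\alpha\rangle_k=\alpha_0+r_k\alpha_1 .$$

Write $i=\sum_{k=1}^h i^{(k)}2^{k-1}$ in binary, and put $\chi_i(r)=\prod_{k:\,i^{(k)}=1}r_k$. The root then has label

$$g_s^r=\sum_{i\le s}V_i\chi_i(r).$$

Complete the true sequence by $g_T=V_T$, and take $\mathcal G=\mathbb F$, $g_{\rm in}=0$, $g_{\rm acc}=1$.

An *opening* of leaf $i$ under $r$ is a sequence $\omega=(\omega_1,\dots,\omega_h)$ of pairs in $\mathbb F^2$ such that

$$(\omega_1)_{i^{(1)}}\in\{0,1\},\qquad(\omega_{k+1})_{i^{(k+1)}}=\langle\omega_k\rangle_k\quad(1\le k<h).$$

Its *value* is $(\omega_1)_{i^{(1)}}$ and its *root* is $\langle\omega_h\rangle_h$. The true opening lists the actual pairs of child labels along the path from the leaf to the root. Its $k$-th pair depends on the key only through $r_{<k}=(r_1,\dots,r_{k-1})$.

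A *witness* for step $s$ is a pair $(\omega^1,\omega^2)$ of openings of $i_s$ and $j_s$ with a common root $g$. Let $\nu$ be the NAND of their values. The *result* of the witness is $g+\nu\chi_s(r)$ if $s<T$, and $\nu$ if $s=T$. The true openings before step $s$ form the *true witness*, which has root $g_{s-1}^r$ and result $g_s^r$.

**The circuit system.** Introduce a variable $z_s^r(\omega^1,\omega^2)$ for each witness. Introduce variables $u_{s,j,k}^{r_{<k}}(\alpha)$ for $j\in\{1,2\}$, $1\le k\le h$ and $\alpha\in\mathbb F^2$. The comparisons are

$$p^r_{[s-1,s]}(g,g')\le\sum_{\text{root }g,\ \text{result }g'}z_s^r(\omega^1,\omega^2),\tag{4.1a}$$

$$\sum_{\omega^j_k=\alpha}z_s^r(\omega^1,\omega^2)\le u_{s,j,k}^{r_{<k}}(\alpha),\tag{4.1b}$$

$$\sum_\alpha u_{s,j,k}^{r_{<k}}(\alpha)\le1.\tag{4.1c}$$

**Requirement on $q$ in (4.1).**

$$q>9h\,\Gamma^4T^\kappa.\tag{4.2}$$

This holds for a prime between $T^c$ and $2T^c$, where $c$ is a sufficiently large integer depending only on $\varepsilon$.

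**Lemma 4.1.** *Under (4.2), the circuit system satisfies the conditions of the framework with $\rho=1/q$.*

**Proof.** Let $z_s^r$ be the indicator of the true witness, and let $u^{r_{<k}}_{s,j,k}$ be the indicator of the $k$-th pair of its $j$-th opening. This is well defined because that pair depends only on $r_{<k}$. The first condition follows.

Consider a $\rho$-relaxed solution and fix $s$. Call $\alpha$ a *collision at $(j,k)$* if it differs from the corresponding true pair $\alpha^*$ but $\langle\alpha\rangle_k=\langle\alpha^*\rangle_k$.

A witness with root $g_{s-1}^r$ and result different from $g_s^r$ is not the true witness. Choose one of its openings that differs from the true opening, and take the largest $k$ at which they differ. The pair at that position is a collision. Indeed, if $k=h$ the roots agree, and if $k<h$ the pairs at position $k+1$ agree.

Let $U^r_{j,k}$ be the sum of $u^{r_{<k}}_{s,j,k}(\alpha)$ over the collisions at $(j,k)$. Applying (2.1) to (4.1a) and then to (4.1b), we obtain

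$$e^r_{[s-1,s]}\le\Gamma^2\Big(\sum_{j,k}U^r_{j,k}+2\rho\Big).$$

Once $r_{<k}$ is fixed, both $\alpha^*$ and $u^{r_{<k}}_{s,j,k}$ are fixed. Each $\alpha\ne\alpha^*$ is then a collision for at most one value of $r_k$. By (4.1c), the average of $U^r_{j,k}$ over the keys is at most $2\Gamma/q$. Thus (2.2a) holds with $\pi=(4h+2)\Gamma^3/q$. Finally, $\pi+3\rho\le9h\Gamma^3/q$, so (4.2) gives (2.2b). □

**Theorem 4.2.** *Fix $\varepsilon\in[0,1)$. A NAND program of length $T$ can be transformed, in space $O(\log^2T)$, into an instance of FEAS$(\varepsilon)$ with $n=T^{O(\log T)}$. The instance is Yes if $V_T=1$ and No otherwise.*

*Consequently, if FEAS$(\varepsilon)$ has a deterministic polylogarithmic-space algorithm, in particular if it has a uniform NC algorithm, then every problem in P has a polylogarithmic-space algorithm.*

**Proof.** Use the equality form of the completed circuit system, with $q=T^{O(1)}$. It has $n\ge q$ columns, so correctness follows from Lemmas 2.3, 2.4 and 4.1.

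Each variable and each comparison has a name of $O(h\log q)=O(\log^2T)$ bits. Validity of a name, and the entry belonging to a pair of names, are determined by one instruction of the program and $O(h)$ field operations. The values $V_s$ are not needed. Enumerating the names therefore produces the instance within the stated size and space.

Compose this reduction with an algorithm using space $O((\log n)^a)$, $a\ge1$, recomputing its input bits on demand. This evaluates NAND programs in space $O((\log T)^{2a})$. The conclusion follows from P-completeness. □

## 5 An alternating direction method with adaptive block selection

Let $A$ and $b$ now have integer entries of absolute value at most $W\ge1$, and let $\varepsilon,\delta\in(0,1)$. We use the standard reduction of a saddle-point problem to regret minimization [7], with a first-order regret bound of the kind studied in [3]. As in [12, 25], updates are postponed until they matter. Here each variable and multiplier waits until its own accumulated activity has grown by a prescribed fraction.

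Let $\eta$ be the power of two in $(\varepsilon/8,\varepsilon/4]$, and put

$$\Delta_0=W(n+2l),\quad L=\Big\lceil\log_2\frac{4W(n+2l)^2}{\delta}\Big\rceil,\quad \zeta=2^{-L},\quad K=\frac{16L}{\eta^2},\quad \tau=\frac K\zeta .$$

At each time $t=1,\dots,\tau$, a player chooses $z^t\in[0,1]$. It then receives a *gain* $c^t$ and an *activity* $w^t$, with $0\le w^t\le\Delta_0$ and $|c^t|\le\frac32w^t$.

**The scalar rule.** Each player divides time into runs, and $K$ consecutive runs form an epoch. In epoch $i=0,1,\dots$, put

$$\Delta_i=2^i\Delta_0,\qquad\beta_i=\frac{\eta}{8\Delta_i},\qquad\Phi_i(D)=\frac1{\beta_i}\ln\big(1+\zeta e^{\beta_iD}\big).$$

At the start of a run, let $D$ be the sum of $c^t-\eta w^t$ over the earlier times of the epoch. Choose a multiple $z$ of $\zeta$ in $[0,1]$ with $|z-\Phi_i'(D)|\le\zeta$. Keep this value until the activities of the run sum to at least $\Delta_i$, or time $\tau$ is reached.

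**Lemma 5.1.** *The scalar rule makes at most $K(L+2)$ runs. For every $u\in[0,1]$,*

$$\sum_tz^tc^t\ge u\sum_t(c^t-2\eta w^t)-4\Delta_0\zeta\tau.\tag{5.1}$$

**Proof.** Put $\Sigma=\sum_tw^t\le\Delta_0\tau$. An epoch $i$ other than the last has total activity at least $K\Delta_i$. Hence $2^i\le\tau/K=2^L$, and there are at most $L+2$ epochs. The same observation gives $\sum_i\Delta_i\le\Delta_0+2\Sigma/K$. Therefore $B=\sum_i1/\beta_i$ satisfies

$$LB\le\tfrac12K\Delta_0+\eta\Sigma.\tag{5.2}$$

Consider a run of epoch $i$ with total gain $\bar c$ and total activity $\bar w\le2\Delta_i$. Put $a=\bar c-\eta\bar w$. Then $|a|\le2\bar w$, so $|\beta_ia|\le1$ and $\beta_ia^2\le\eta\bar w$. It follows that

$$\Phi_i(D+a)-\Phi_i(D)=\frac1{\beta_i}\ln\big(1+\Phi_i'(D)(e^{\beta_ia}-1)\big)\le\Phi_i'(D)(a+\beta_ia^2)\le\Phi_i'(D)\,\bar c.$$

The last expression is at most $z\bar c+2\zeta\bar w$. Moreover, $\Phi_i(0)\le\zeta/\beta_i$ and

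$$\Phi_i(D)\ge\max\{0,D-L/\beta_i\}\ge u(D-L/\beta_i).$$

Summing over runs and epochs yields

$$\sum_tz^tc^t\ge u\sum_t(c^t-\eta w^t)-uLB-\zeta B-2\zeta\Sigma .$$

By (5.2), $uLB+\zeta B\le u\eta\Sigma+K\Delta_0+\zeta\Sigma$. Since $K=\zeta\tau$ and $\Sigma\le\Delta_0\tau$, this proves (5.1). □

**The adaptive method.** Let $\bar A=\binom{A}{-A}$ and $\bar b=\binom{b}{-b}$. Each variable $x_k$, and the multiplier $y_j$ of each row $\bar A_j$ of $\bar A$, follows the scalar rule. Their activities and gains at each time are

$$\begin{aligned}
x_k:&\quad w=(|\bar A|^Ty)_k, & c&=-(\bar A^Ty)_k+2\eta w,\\
y_j:&\quad w=|\bar A_j|x+|\bar b_j|, & c&=\bar A_jx-\bar b_j-2\eta w.
\end{aligned}\tag{5.3}$$

The output is $\bar x=\tau^{-1}\sum_tx^t$.

**Theorem 5.2.** *If $Ax=b$ has a solution in $[0,1]^n$, then $\bar x\in[0,1]^n$ is an $(\varepsilon,\delta)$-solution. On every input, the method can be implemented with $O(\varepsilon^{-2}L^2)$ readings of each row and column and $O((n+l)(L+\log(1/\varepsilon)))$ bits of memory.*

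**Proof.** The quantities (5.3) satisfy the hypotheses of Lemma 5.1. At time $t$, the sum of $z^tc^t$ over all players is

$$-\bar b^Ty^t-2\eta|\bar b|^Ty^t\le-\bar b^Ty^t.$$

Let $x^*\in[0,1]^n$ be a solution and fix a row $j$. Apply (5.1) with $u=x_k^*$ to each $x_k$, with $u=1$ to $y_j$, and with $u=0$ to the other multipliers. Apart from the error terms, the variables contribute

$$-\sum_t(\bar Ax^*)^Ty^t=-\sum_t\bar b^Ty^t$$

to the right side. Adding all the inequalities and dividing by $\tau$, we get

$$\bar A_j\bar x-\bar b_j-4\eta\big(|\bar A_j|\bar x+|\bar b_j|\big)\le4(n+2l)\Delta_0\zeta\le\delta.$$

Since $4\eta\le\varepsilon$ and both signs of each row occur in $\bar A$, this is (1.2).

For the implementation, note that all gains and activities are constant between consecutive ends of runs. Each player stores its current values, the time at which they last changed, and its sums up to that time. A division gives the time at which its run will end if its activity stays unchanged. These times are kept in a priority queue, and the method jumps to the earliest one.

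The players whose runs end at that time choose their new values. Each then reads its own row or column and updates the records of the players occurring in it. Thus one reading is made per run, and Lemma 5.1 bounds the number of runs. All stored numbers are multiples of $\eta\zeta$ of magnitude $O(\Delta_0\tau)$, which gives the memory bound. □

## 6 Conclusions

For fixed $\varepsilon\in(0,1)$, $\delta=n^{-2}$, $l\le n$ and data in $\{0,\pm1\}$, the results are collected in the following table.

| Type of method | Memory | Worst-case cost of reaching (1.2) |
|---|---|---|
| Forward and backward sweeps with any correction | $n^{2-\gamma}$ bits | At least $n^{\gamma/(16\kappa)}-1$ sweeps for large $n$ |
| Any uniform NC algorithm | Polynomial | Impossible unless P is contained in polylogarithmic space |
| Adaptive selection of rows and columns | $O(n\log n)$ bits | $O(\log^2n)$ readings of each row and column |

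With subquadratic memory, no choice of penalty, proximal coefficients or correction gives a fixed-order alternating direction method a nearly size-independent componentwise guarantee. For linear feasibility on a box, letting the iterates determine the order of access does give one.

Three questions remain open. We have not optimized the exponent in Theorem 3.2 and do not know its best value. That theorem does not cover methods that draw a fresh random order of the scalar blocks in every sweep. Finally, the reduction in Theorem 4.2 has quasi-polynomial size, and we do not know whether FEAS$(\varepsilon)$ is P-hard under logarithmic-space reductions.

## References

[1] S. Assadi, Y. Chen and S. Khanna, Polynomial pass lower bounds for graph streaming algorithms, *Proceedings of STOC*, 2019.

[2] M. Blum, W. Evans, P. Gemmell, S. Kannan and M. Naor, Checking the correctness of memories, *Algorithmica*, 12, 1994.

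[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, Improved second-order bounds for prediction with expert advice, *Machine Learning*, 66, 2007.

[4] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Mathematical Programming*, 155, 2016.

[5] M. Dereziński, Y. Nakatsukasa and E. Rebrova, Towards universal convergence of backward error in linear system solvers, arXiv:2604.16075, 2026.

[6] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805, 2026.

[7] Y. Freund and R. E. Schapire, Adaptive game playing using multiplicative weights, *Games and Economic Behavior*, 29, 1999.

[8] B. S. He, Z. Peng and X. F. Wang, Proximal alternating direction-based contraction methods for separable linearly constrained convex optimization, *Frontiers of Mathematics in China*, 6, 2011.

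[9] B. S. He, M. Tao and X. M. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, *SIAM Journal on Optimization*, 22, 2012.

[10] Y. T. Kalai and O. Paneth, Delegating RAM computations, *Proceedings of TCC*, 2016.

[11] Y. T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, *Proceedings of ITCS*, 2016.

[12] C. Koufogiannakis and N. E. Young, A nearly linear-time PTAS for explicit fractional packing and covering linear programs, *Algorithmica*, 70, 2014.

[13] R. E. Ladner, The circuit value problem is log space complete for P, *SIGACT News*, 7, 1975.

[14] M. Luby and N. Nisan, A parallel approximation algorithm for positive linear programming, *Proceedings of STOC*, 1993.

[15] R. C. Merkle, A digital signature based on a conventional encryption function, *Proceedings of CRYPTO*, 1987.

[16] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM Journal on Computing*, 22, 1993.

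[17] W. Oettli and W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, *Numerische Mathematik*, 6, 1964.

[18] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Mathematical Programming*, 185, 2021.

[19] W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences*, 4, 1970.

[20] M. Serna, Approximating linear programming is log-space complete for P, *Information Processing Letters*, 37, 1991.

[21] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, *Mathematical Programming*, 185, 2021.

[22] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29, 2016.

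[23] A. Yehudayoff, Pointer chasing via triangular discrimination, *Combinatorics, Probability and Computing*, 29, 2020.

[24] N. E. Young, Sequential and parallel algorithms for mixed packing and covering, *Proceedings of FOCS*, 2001.

[25] N. E. Young, Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs, arXiv:1407.3015, 2014.
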